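# Overlap, Double Robustness and the Minimax Error of Quantile Treatment Effects under Copula Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miller (2022) estimates the quantile treatment effect on the treated (QTT) by inserting a doubly-robust first step into the copula formula of Callaway and Li (2019). I show that the unconditional copula stability behind that formula also carries information about the first step, and I determine how much. Under regularity conditions, including a Lipschitz condition and a density lower bound on the copula, I give a variational formula for the minimax error of the QTT. It is sharp up to constants for every sample size and every working propensity score bounded away from zero, even one that reaches one. Both working models may be wrong, in which case the lower bound requires a spare continuous covariate. When the covariates reveal strata of the lagged outcome, root-$n$ estimation needs overlap and a correct working model in only one known stratum. If the valid strata are unknown, a strict majority is sufficient and, given a spare covariate, necessary. For general covariates, the largest possible gain in the first step is, up to constants, the reciprocal of a Cheeger constant.

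## 1 Introduction

Difference-in-differences estimation of the QTT under copula stability has two steps. The first recovers the distribution of the untreated change $\Delta Y_{0t}$ among the treated, using controls with the same covariates. The second joins that distribution to the lagged outcome through the previous period's copula.

Miller (2022) makes the first step doubly robust and describes three limits. Overlap is needed for identification. The propensity score and the conditional cdf cannot both be misspecified. The first step cannot improve on a semiparametric efficiency bound.

These limits arise when the first step is studied without the copula assumption. But if the copula is stable, the map from last period's changes to this period's changes is the same within every range of lagged ranks. It can be learned where controls are plentiful and the working models are good, and then applied everywhere.

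I show that this observation accounts for all possible improvement, up to constants. Let $E_1$ denote expectation among the treated and $\pi$ the working propensity score. Let $r(x)$ bound the product of the two working models' errors at $x$. Under the conditions of Theorem 3, the minimax error of the QTT, capped at one, has the order of $\min(\rho_n,1)$, where

$$
\rho_n=\inf_{b\ge0,\;E_1b(X)=1}\left\{E_1\big|b-E_1[b\mid Y_{t-1}]\big|+E_1[b\,r]+\Big(\frac1nE_1\frac{b^2}{1-\pi}\Big)^{1/2}\right\}.
$$

The three terms are the costs of reweighting, double misspecification and poor overlap. Miller's estimator corresponds to $b\equiv1$. Reweighting ordinarily costs $E_1|b-1|$. Under copula stability, only the part of the weight that the lagged outcome fails to predict has a cost.

For example, let $X=Y_{t-1}$ and let $\pi$ be correct. Miller's variance bound grows like $E_1[1/(1-\pi)]$, while $n\rho_n^2=1/E_1[1-\pi]$. The first can be infinite when the second is small. On the other hand, if the maximal correlation between $X$ and $Y_{t-1}$ among the treated is below one, the first-step rate cannot be improved at all beyond optimal reweighting.

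### 1.1 Literature Review

The closest papers are Callaway and Li (2019) and Miller (2022), both of which assume overlap. The latter builds on Sant'Anna and Zhao (2020). Quantile-to-quantile maps entered this literature with Athey and Imbens (2006). Chen and Santos (2018) give the general link between overidentification and efficiency gains.

Weak overlap can rule out root-$n$ estimation (Khan and Tamer 2010). One response changes the target population (Crump et al. 2009; Li, Morgan, and Zaslavsky 2018). A second keeps the target and extrapolates using smoothness or a related restriction on a regression function (Armstrong and Kolesár 2021; Mou et al. 2023; *Extrapolation beyond overlap* 2027). In this vein, Ma, Sant'Anna, Sasaki, and Ura (2026) show that trimming destroys double robustness, and restore it with a polynomial bias correction. Here the target is unchanged and the extrapolation comes from the identifying assumption. I have not found this use of copula stability in earlier work.

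Several tools are borrowed. The duality between bias-variance bounds and two-point lower bounds goes back to Donoho and Liu (1991). Ma, Zhu, Jiao, and Wainwright (2022) characterize the minimax error for arbitrary overlap in bandit problems, and my benchmark in Proposition 1 is of that type. The random-sign perturbation follows Robins et al. (2009) and Jin and Syrgkanis (2024). The majority rule follows work on invalid instruments (Han 2008; Kang et al. 2016).

### 1.2 Structure of the Paper

Section 2 gives the assumptions and the identification result. Section 3 defines the estimator. Section 4 gives matching upper and lower bounds. Section 5 measures the gain, and Section 6 concludes. Proofs are in the appendices.

## 2 Assumptions and Setting

### 2.1 Setting

The data are $n$ independent copies of $(Y_t,Y_{t-1},Y_{t-2},X,D)$, with $X$ Euclidean and $D$ binary. Treatment occurs only at $t$, so $Y_t=DY_{1t}+(1-D)Y_{0t}$. Put $\Delta Y_s=Y_s-Y_{s-1}$ and $\Delta Y_{0t}=Y_{0t}-Y_{t-1}$. Let

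$$p=\Pr(D=1),\qquad p(x)=\Pr(D=1\mid X=x),\qquad P(y|x)=\Pr(\Delta Y_{0t}\le y\mid X=x).$$

Given $D=1$, let $F_\Delta,F_Y,F_\Delta^-,F_Y^-,F_0,F_1$ be the cdfs of $\Delta Y_{0t},Y_{t-1},\Delta Y_{t-1},Y_{t-2},Y_{0t},Y_{1t}$, and let $\mu$ be the law of $X$. The ranks are

$$U=F_\Delta(\Delta Y_{0t}),\quad V=F_Y(Y_{t-1}),\quad U^-=F^-_\Delta(\Delta Y_{t-1}),\quad V^-=F^-_Y(Y_{t-2}).$$

For any function $F$, put $F^{-1}(u)=\inf\{y:F(y)\ge u\}$. The target is

$$QTT(\tau)=F_1^{-1}(\tau)-F_0^{-1}(\tau),\qquad \tau\in\mathcal T=[\tau_0,1-\tau_0].$$

Fix $\tau_0\in(0,1/2)$ and $L\ge100$. The letters $c$ and $K$ denote positive constants that depend only on $L$ and $\tau_0$.

### 2.2 Assumptions

**Assumption ID.A.** The cdfs $F_\Delta,F_Y,F^-_\Delta,F^-_Y$ are continuous. Given $D=1$, the pairs $(U,V)$ and $(U^-,V^-)$ have the same law.

**Assumption ID.B.** $\Delta Y_{0t}\perp\!\!\!\perp D\mid X$.

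Under ID.A, $F_0$ is the cdf, given $D=1$, of

$$Z=F_\Delta^{-1}(U^-)+F_Y^{-1}(V^-).\tag{1}$$

This is the Callaway–Li formula that Miller estimates. Miller's Assumption ID.1 is printed with copulas conditional on $X$, but that version does not imply (1). To see this, let $Y_{t-2}=X+e_1$, $\Delta Y_{t-1}=e_2$ and $\Delta Y_{0t}=X+e_3$, with $X,e_1,e_2,e_3$ independent standard normals. Both conditional copulas are the independence copula, yet $Y_{0t}$ has variance 7 and $Z$ has variance 5. I therefore use the unconditional version throughout.

**Assumption R.1.** A version $C(u|v)$ of $\Pr(U\le u\mid V=v,D=1)$ satisfies, for all $v,v'\in[0,1]$:

(i) $C(u'|v)-C(u|v)\ge(u'-u)/L$ for $0\le u\le u'\le1$;

(ii) $C(u|v)\le C(u+L|v-v'|\mid v')$ for all real $u$.

This assumption is additional to Miller's. Part (i) says that every rank of the change can occur at every lagged rank. With $L$ large, R.1 covers any copula whose density is Lipschitz and bounded away from zero, such as the Frank copula. It allows singular components, but excludes a Gaussian copula with nonzero correlation.

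**Assumption R.2.** $F_0^{-1}$ and $F_1^{-1}$ are $L$-Lipschitz on $[\tau_0/2,1-\tau_0/2]$. In addition, either $F_\Delta^{-1}$ and $F_Y^{-1}$ are $L$-Lipschitz on $(0,1)$, or $(U,V)$ has a density bounded by $L$ given $D=1$.

A *design* is a tuple $\mathfrak D=(\Lambda,\pi,\tilde P,r)$ consisting of:

- a law $\Lambda$ for $(X,V)$ under which $V$ is uniform;
- a working propensity score $\pi$ with values in $[1/L,1]$;
- a working conditional cdf $\tilde P(y|x)$;
- a misspecification budget $r$ with values in $[0,1]$.

Write $\omega=\pi/(1-\pi)$. The working models are fixed. If they were fitted on an independent sample, the results apply conditionally on that sample.

**Assumption W.** $p\ge1/L$, and $(X,V)\sim\Lambda$ given $D=1$. For almost every $x$ with $\pi(x)<1$, we have $p(x)>0$, and the odds ratio $\lambda(x)=\omega(x)(1-p(x))/p(x)$ satisfies

$$\lambda(x)\le L,\qquad |\lambda(x)-1|\,\sup_y|\tilde P(y|x)-P(y|x)|\le r(x).$$

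Thus $r(x)=0$ says that at least one working model is correct at $x$. Nothing bounds $p(x)$ away from one. Let $\mathcal P(\mathfrak D)$ be the set of laws that satisfy all five assumptions.

### 2.3 Identification

A *weight* is a function $b(x)\ge0$ that vanishes where $\pi=1$ and has $E_1b(X)=1$. Given a weight, define

$$a(v)=E_1[b(X)\mid V=v],\qquad J(u)=E_1\big[a(V^-)\mathbb 1\{U^-\le u\}\big],$$

$$G(y)=\frac1pE\Big[b(X)\Big\{D\tilde P(y|X)+(1-D)\,\omega(X)\big(\mathbb 1\{\Delta Y_t\le y\}-\tilde P(y|X)\big)\Big\}\Big].$$

Terms with $b=0$ are taken to be zero. The observed law determines both $J$ and $G$.

**Theorem 1.** Under ID.A, ID.B, R.1(i) and W, $J$ is a continuous bijection of $[0,1]$ with $J(u')-J(u)\ge(u'-u)/L$ for $0\le u\le u'\le 1$. Moreover,

$$\sup_y|G(y)-J(F_\Delta(y))|\le E_1|b(X)-a(V)|+E_1[b\,r].$$

If the right side is zero, then $F_\Delta=J^{-1}\circ G$ and the QTT is identified by (1).

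Call a set $B$ of covariate values a *stratum* if, among the treated, $\{X\in B\}$ coincides almost surely with an event determined by $V$. An example is $\{Y_{t-1}\le y\}$, when $X$ includes this indicator or $Y_{t-1}$ itself. Suppose a stratum has $\mu(B)>0$, with $\pi<1$ and $r=0$ on $B$. Then $b=\mathbb 1_B/\mu(B)$ identifies the QTT of the *whole* treated population, even if there are no controls outside $B$.

## 3 Estimation

Let $\mathcal D$ be the set of treated units, $n_{\mathcal D}$ its size, and $m=\lfloor n_{\mathcal D}/2\rfloor$. Choose a weight $b$, which need only be known up to scale.

1. Compute the weighted doubly-robust estimate

$$\hat G(y)=\frac{\sum_{i=1}^nb(X_i)\big\{D_i\tilde P(y|X_i)+(1-D_i)\omega(X_i)(\mathbb 1\{\Delta Y_{it}\le y\}-\tilde P(y|X_i))\big\}}{\sum_{i\in\mathcal D}b(X_i)}.$$

2. Sort the first $m$ treated units by $Y_{t-1}$, and let $b_k$ be the weight of the $k$th. Sort the next $m$ treated units by $Y_{t-2}$, and let $A_k$ be the value of $\Delta Y_{t-1}$ for the $k$th. Put

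$$\hat H(y)=\sum_{k=1}^mb_k\mathbb 1\{A_k\le y\}\Big/\sum_{k=1}^mb_k.$$

3. Let $\hat F_Y,\hat F_Y^-,\hat F_1$ be the empirical cdfs of the treated. For $i\in\mathcal D$, put

$$\hat\Delta_i=\hat G^{-1}\big(\hat H(\Delta Y_{i,t-1})\big),\qquad \hat Z_i=\hat\Delta_i+\hat F_Y^{-1}\big(\hat F_Y^-(Y_{i,t-2})\big).$$

4. Let $\hat F_\Delta$ and $\hat F_0$ be the empirical cdfs of the $\hat\Delta_i$ and the $\hat Z_i$. Set $\widehat{QTT}_b=\hat F_1^{-1}-\hat F_0^{-1}$.

If a denominator vanishes, return zero. For $b\equiv1$ this is Miller's first estimator, except that one cdf is computed from half of the treated.

The new ingredient is Step 2, which passes each weight to the unit holding the same rank one period earlier. Both periods are then distorted in nearly the same way, and the common distortion cancels in $\hat G^{-1}\circ\hat H$. No smoothing is needed, and $\hat G$ need not be monotone.

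## 4 Minimax Properties

Define

$$\rho_n(b)=E_1|b(X)-a(V)|+E_1[b\,r]+\Big(\frac1nE_1\frac{b^2}{1-\pi}\Big)^{1/2},\qquad\rho_n=\inf_b\rho_n(b).\tag{2}$$

The infimum is over all weights, and is infinite if there are none.

**Theorem 2.** Take any design, weight $b$ and $\alpha\in(0,1)$ with $\rho_n(b)\le c\alpha$. Under every law in $\mathcal P(\mathfrak D)$, with probability at least $1-\alpha$,

$$\sup_{\tau\in\mathcal T}|\widehat{QTT}_b(\tau)-QTT(\tau)|+\sup_y|\hat F_\Delta(y)-F_\Delta(y)|\le K\rho_n(b)/\alpha.$$

The *minimax error* $R_n(\mathfrak D)$ is the infimum of those $\varepsilon$ for which some estimator satisfies

$$\sup_{\mathcal P(\mathfrak D)}\Pr\Big(\sup_{\tau\in\mathcal T}|\widehat{QTT}(\tau)-QTT(\tau)|>\varepsilon\Big)\le\frac14.$$

The estimator may depend on the design.

A design has a *spare covariate* if $X=(S,\xi)$, where $\xi$ is uniform on $[0,1]$ and independent of $(S,V)$ under $\Lambda$, and $\pi$ and $r$ depend only on $S$. The true nuisance functions may still depend on $\xi$. This prevents an estimator from repairing the working models cell by cell.

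**Theorem 3.** Suppose that $r\equiv0$ or that $\mathfrak D$ has a spare covariate. For every $n\ge1$,

$$c\min(\rho_n,1)\le\min(R_n(\mathfrak D),1)\le K\min(\rho_n,1).$$

The same bounds hold for estimating $F_\Delta$ in the supremum norm. The lower bound holds for $QTT(1/2)$ alone, even if the law of the treated observations is known.

The constants do not depend on the design, so the theorem covers overlap and misspecification that change with $n$.

The best weight avoids covariate values at which both working models may fail. The next result covers the case where those values are unknown.

**Theorem 4.** Let $B_1,\dots,B_N$ be strata that partition the covariate space, with $\mu(B_j)\ge1/L$ and $\pi\le1-1/L$. For an integer $q$, let $\mathcal P_q$ be the union of the classes $\mathcal P(\Lambda,\pi,\tilde P,\mathbb 1_B)$ over all unions $B$ of at most $q$ strata.

(i) If $q<N/2$, take the pointwise median of the $N$ estimators with weights proportional to $\mathbb 1_{B_j}$. For $n\ge K/\alpha^2$ and every law in $\mathcal P_q$, its error is at most $K/(\alpha\sqrt n)$, uniformly on $\mathcal T$, with probability at least $1-\alpha$.

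(ii) Suppose $q\ge N/2$, there is a spare covariate, and the strata depend only on $S$. Then the minimax error over $\mathcal P_q$ is at least $c$ for every $n$.

## 5 The Size of the Gain

Let $\rho_n^\circ(b)$ and $\rho_n^\circ$ be defined as in (2), with $a(V)$ replaced by $1$. This is the benchmark for a first step that ignores the copula.

**Proposition 1.** Suppose that $r\equiv0$ or that there is a spare covariate. Over the laws satisfying only ID.B and W, the minimax error for $F_\Delta$ in the supremum norm, capped at one, lies between $c\min(\rho_n^\circ,1)$ and $K\min(\rho_n^\circ,1)$.

**Example 1.** Let $X$ be a strictly increasing function of $Y_{t-1}$, and let $r\equiv0$. The first term of (2) vanishes for every weight. The Cauchy–Schwarz inequality gives

$$\rho_n=\big(nE_1[1-\pi(X)]\big)^{-1/2},$$

attained by the overlap weights $b\propto1-\pi$.

Now let $\pi(x)=p(x)<1$, and let $y$ be the median of $F_\Delta$. The influence function in Miller's Theorem 2 has variance at least

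$$E_1\big[\omega(X)P(y|X)(1-P(y|X))\big]\ge E_1[\omega(X)]/(4L),$$

by R.1(i). Set $\pi=1/2$ on half of the treated population and $\pi=1-\epsilon$ on the rest. This variance diverges as $\epsilon\to0$, while $\rho_n\le2/\sqrt n$. Since Theorem 2 is uniform over the class, the gain is not a superefficiency effect.

For general covariates, let $(X,V)\sim\Lambda$, and let $X'$ be a conditionally independent copy of $X$ given $V$. Define the Cheeger constant

$$\Phi(\Lambda)=\inf\{\Pr(X'\notin B\mid X\in B):0<\mu(B)\le1/2\}.$$

It is small when some set of covariate values is nearly a stratum.

**Theorem 5.** For every $\Lambda$ under which $X$ is nondegenerate,

$$\frac1{2\Phi(\Lambda)}\le\sup_{n,\pi,r}\frac{\min(\rho_n^\circ,1)}{\min(\rho_n,1)}\le\frac2{\Phi(\Lambda)},$$

with $1/0=\infty$. The lower bound uses only designs with $r\equiv0$ and $\sup_x\pi(x)<1$.

Let $\varrho$ be the maximal correlation of $X$ and $V$. The reversible Markov kernel $X\to X'$ has spectral gap $1-\varrho^2$. Cheeger's inequality (Lawler and Sokal 1988) therefore gives $\Phi^2/8\le1-\varrho^2\le2\Phi$. So the possible gain is unbounded exactly when $\varrho=1$. This can occur without any nontrivial stratum, as in the next result.

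**Proposition 2.** Let $X$ take values $k=1,2,\dots$ with $\mu(\{k\})\propto k^{-\beta-1}$. Let $V$ be the rank of $X+e$, where $e$ is independent of $X$ and uniform on $[0,2]$. Let $\omega(k)=k^\zeta$ and $r\equiv0$, with $\zeta>\beta>0$. Then, up to constants depending on $\beta$ and $\zeta$,

$$\rho_n\asymp n^{-(\beta+1)/(\zeta+\beta+2)},\qquad\rho_n^\circ\asymp n^{-\beta/(\zeta+\beta)}.$$

For $\beta=1$ and $\zeta=3$, the minimax rate improves from $n^{-1/4}$ to $n^{-1/3}$.

## 6 Conclusion

Under the stated regularity conditions, copula stability removes the bias from reweighting to the extent that the lagged outcome predicts the weights. Passing weights between periods by rank realizes this gain, and Theorem 3 shows that no estimator gains more, apart from constants. The gain rests on copula stability, so it makes the credibility of that assumption more important.

I have not derived sharp constants or a limit distribution. In general the best weight depends on $\Lambda$ and $r$, although Example 1 and Theorem 4 need only $\pi$ and the strata, respectively. Choosing it from the data in other designs remains open.

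# Appendices

## A Auxiliary Lemmas

**Lemma 1.** Let $(w_i,F_i)$ be independent pairs, where $w_i$ is real and $F_i$ is a random cdf of a law on $[-\infty,\infty]$. Then

$$E\sup_y\Big|\sum_i\big(w_iF_i(y)-E[w_iF_i(y)]\big)\Big|\le4\Big(\sum_iEw_i^2\Big)^{1/2}.$$

*Proof.* Draw $T_i$ from $F_i$. By Jensen's inequality, replacing $F_i(y)$ with $\mathbb 1\{T_i\le y\}$ can only increase the left side. Symmetrization bounds the result by $2E\sup_y|\sum_i\sigma_iw_i\mathbb 1\{T_i\le y\}|$, where the $\sigma_i$ are independent signs. Condition on all $(w_i,T_i)$ and sort by $T_i$. The supremum is at most the largest absolute partial sum. By Doob's inequality, its mean is at most $2(\sum_i w_i^2)^{1/2}$. Jensen's inequality completes the proof. □

The next lemma turns (2) into a perturbation that is hard to detect.

**Lemma 2.** Let $\delta=\min(\rho_n,1)/4$. There are functions $g(X,V)$, $h_1(X)$ and $h_2(X)$ with

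$$|g|\le1,\quad|h_1|\le1,\quad nE_1[(1-\pi)h_1^2]\le1,\quad|h_2|\le r,\tag{3}$$

such that $E_1[g\mid V]=\delta$ and $E_1[g\mid X]=h_1+h_2$. The same holds with $V$ replaced by a constant and $\rho_n$ by $\rho_n^\circ$.

*Proof.* The argument does not use the law of $V$, so it covers both claims. The triples satisfying (3) form a closed, bounded, convex set in $L^2$, which is weakly compact. Its image under the bounded linear map

$$(g,h_1,h_2)\mapsto\big(E_1[g\mid V],\ E_1[g\mid X]-h_1-h_2\big)$$

is therefore convex and weakly compact.

Suppose $(\delta,0)$ is not in the image. Strict separation gives square-integrable $a_0(V)$ and $b_0(X)$ with

$$\delta E_1a_0>\sup E_1[a_0g-b_0(g-h_1-h_2)]=E_1|a_0-b_0|+E_1[|b_0|r]+\nu(b_0).\tag{4}$$

Here $\nu(b_0)$ is the supremum of $E_1[b_0h_1]$ over the $h_1$ allowed by (3). Inequality (4) survives taking absolute values of $a_0$ and $b_0$, and also rescaling. So assume $a_0,b_0\ge0$ and $E_1a_0=1$.

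Put $b_*=\min\{b_0,n\delta(1-\pi)\}$. Let $h=b_*/(n\delta(1-\pi))$ where $\pi<1$, and $h=1$ elsewhere. Then $0\le h\le1$, and $h=1$ wherever $b_0>b_*$. Define

$$\sigma^2=nE_1[(1-\pi)h^2]=\frac1{n\delta^2}E_1\frac{b_*^2}{1-\pi}.$$

Then $E_1[b_0h]=\delta\sigma^2+E_1[b_0-b_*]$.

If $\sigma>1$, then $h/\sigma$ is allowed by (3), so $\nu(b_0)\ge\delta\sigma>\delta$, contrary to (4). Hence $\sigma\le1$, $h$ is allowed, and $\nu(b_0)\ge E_1[b_0-b_*]$. It follows that

$$E_1|a_0-b_*|+E_1[b_*r]<\delta,\qquad\Big(\frac1nE_1\frac{b_*^2}{1-\pi}\Big)^{1/2}\le\delta.$$

In particular $E_1b_*>3/4$. Also $E_1|b_*-E_1[b_*\mid V]|\le2E_1|a_0-b_*|$. The weight $b=b_*/E_1b_*$ thus has $\rho_n(b)<4\delta\le\rho_n$, a contradiction. □

### A family of laws

Let $I=(1/4,3/4)$. Let $C_*(du|v)$ have density $1$ on $I$, density $1/2$ on $[0,1]\setminus I$, and atoms of mass $1/8$ at $v/4$ and $(3+v)/4$. Its average over uniform $v$ is the uniform law, so it defines a copula $C_*$. This copula satisfies R.1. The atoms serve to keep the marginal densities below bounded away from zero, as in Miller's Assumption ID.3.

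Put $\psi=\mathbb 1_{(1/4,1/2)}-\mathbb 1_{(1/2,3/4)}$ and $\Psi(u)=\int_{-\infty}^u\psi$. Then $\Psi\ge0$, $\Psi$ vanishes off $I$, $\Psi(1/2)=1/4$, and $\int\Psi=1/16$.

Take functions $\gamma(x,v)\in[-1/2,1/2]$ and $\lambda(x)\in[1/2,3/2]$ with $E_1[(\lambda-1)/\omega]=0$, where $1/\infty=0$. Define a law $\mathbb P_{\gamma,\lambda}$ with $p=1/E_1[1/\pi]$ as follows.

*Treated units.* Draw $(\Delta Y_{t-1},Y_{t-2})$ from $C_*$. This determines $Y_{t-1}$ and its rank $V$. Draw $X$ from $\Lambda(\cdot\mid V)$, and then draw $\Delta Y_{0t}$ from

$$C_*(du|V)+\gamma(X,V)\psi(u)\,du.$$

*Controls.* Let $\Pr(D=0,X\in dx)=p\,\lambda(x)\omega(x)^{-1}\mu(dx)$. Given $X$, draw $\Delta Y_{0t}$ from the same conditional law as among the treated, namely

$$P_*(du|X)+E_1[\gamma\mid X]\psi(u)\,du,\qquad P_*(du|X)=E_1[C_*(du|V)\mid X].\tag{5}$$

Draw $(\Delta Y_{t-1},Y_{t-2})$ independently from $C_*$.

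In both groups set $Y_{1t}=2Y_{t-1}$. The total mass is $pE_1[1+1/\omega]=1$. The law of the treated observations does not depend on $(\gamma,\lambda)$.

**Lemma 3.** If $|\lambda-1|\le r$, then $\mathbb P_{\gamma,\lambda}$ satisfies ID.B and W, and $F_\Delta(1/2)=1/2+E_1[\gamma]/4$.

If also $E_1[\gamma\mid V]$ equals a constant $\theta\ge0$, then $\mathbb P_{\gamma,\lambda}\in\mathcal P(\mathfrak D)$. In that case the median of $F_0$ equals $3/2$ when $\theta=0$, and is always at most $3/2-\theta/320$.

*Proof.* ID.B holds by (5). The odds ratio in W is $\lambda$, two cdfs differ by at most one, and $p\ge1/L$. So W holds for every $\tilde P$. On $[0,1]$ we have $F_\Delta(u)=u+E_1[\gamma]\Psi(u)$, which gives the value at $1/2$.

Now let $E_1[\gamma\mid V]=\theta$. Given $V$, the change $\Delta Y_{0t}$ has law $C_*(du|V)+\theta\psi\,du$. The map $F_\Delta$ is the identity on $[0,1]\setminus I$. On $I$ it carries $(1+\theta\psi)\,du$ to Lebesgue measure. Hence $(U,V)\sim C_*$, which gives ID.A and R.1.

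The two atoms contribute density $1/10$ to $Y_{t-1}$ on $[0,5/4]$ and on $[3/4,2]$, respectively. The rest contributes at most $1$. So the density of $Y_{t-1}$ lies in $[1/10,6/5]$ on its support $[0,2]$.

The map $v\mapsto v/4+F_Y^{-1}(v)$ therefore has slope between $1$ and $41/4$. The atoms thus contribute density between $1/82$ and $1/8$ to $Y_{0t}$, on $[0,9/4]$ and on $[3/4,3]$, respectively. The rest contributes at most $3/2$. So the density of $Y_{0t}$ lies in $[1/82,2]$ on its support $[0,3]$. The densities of $\Delta Y_{0t}$ and $Y_{1t}$ are at least $1/2$ and $1/20$ on their interval supports. This proves R.2.

The copula $C_*$ is invariant under $(u,v)\mapsto(1-u,1-v)$. So $Y_{t-1}$ is symmetric about $1$, and for $\theta=0$, $Y_{0t}$ is symmetric about $3/2$. In general,

$$F_0(3/2)=\tfrac12+\theta E_1[\Psi(3/2-Y_{t-1})]\ge\tfrac12+\theta/160.$$

The density of $Y_{0t}$ is at most $2$, so the claim about the median follows. □

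### Random signs

Suppose there is a spare covariate. Divide $[0,1]$ into $M$ equal cells. Given signs $s_1,\dots,s_M$, let $s(\xi)$ equal $s_j$ on the left half of cell $j$ and $-s_j$ on the right half. Consider

$$\gamma=\gamma_0(S,V)+s(\xi)\gamma_1(S),\qquad\lambda=1+s(\xi)\lambda_1(S),\tag{6}$$

within the bounds imposed above. For every sign vector, $E_1[(\lambda-1)/\omega]=0$ and $E_1[\gamma\mid V]=E_1[\gamma_0\mid V]$.

Let $\bar{\mathbb P}$ be the law of one observation, averaged over independent uniform signs. By (5), its control part for $(X,\Delta Y_t)$ is

$$\frac{p\,\mu(dx)}{\omega(x)}\Big\{P_*(du|x)+\big(E_1[\gamma_0\mid S]+\lambda_1\gamma_1\big)\psi(u)\,du\Big\}.\tag{7}$$

**Lemma 4.** The law of $n$ observations, averaged over the signs, is within $n^2/M$ of $\bar{\mathbb P}^n$ in total variation.

*Proof.* The function $s$ integrates to zero on each cell. So the cell index of an observation is uniform, whatever the signs. Given index $j$, the law of the observation depends only on $s_j$. Conditionally on any $n$ distinct indices, the two laws in the statement therefore agree. An index is repeated with probability at most $n^2/M$. □

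## B Proofs of Theorems and Propositions in the Main Text

### Proof of Theorem 1

By ID.A,

$$J(u)=E_1[a(V)\mathbb 1\{U\le u\}]=\int_0^1a(v)C(u|v)\,dv.$$

Since $U$ has no atoms, $a\ge0$ and $\int a=1$, the claims about $J$ follow from R.1(i).

On $\{b>0\}$ we have $(1-p(x))\omega(x)=\lambda(x)p(x)$. Iterated expectations and ID.B give

$$G(y)=E_1\big[b\{\tilde P+\lambda(P-\tilde P)\}\big]=E_1[b\,\mathbb 1\{\Delta Y_{0t}\le y\}]+E_1[b(\lambda-1)(P-\tilde P)].$$

The last term is at most $E_1[br]$ in absolute value. The preceding term differs from $J(F_\Delta(y))=E_1[a(V)\mathbb 1\{\Delta Y_{0t}\le y\}]$ by at most $E_1|b-a|$. □

### Proof of Theorem 2

Put $\varepsilon=K_1\rho_n(b)/\alpha$ and $\eta=15L\varepsilon$, where $K_1\ge1$ is chosen in Step 1. Note that $\rho_n(b)\ge n^{-1/2}$. Taking $c$ small therefore ensures $n\ge8L/\alpha$ and $2L\eta+\varepsilon\le\tau_0/2$.

Let $Q_\Delta$ and $Q_Y$ equal $F_\Delta^{-1}$ and $F_Y^{-1}$ on $(0,1)$. Set them to $-\infty$ on $(-\infty,0]$ and to $+\infty$ on $[1,\infty)$. Define

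$$Z^\pm=Q_\Delta(U^-\pm\eta)+Q_Y(V^-\pm\eta).$$

**Step 1: sampling error.** By Chebyshev's inequality, $n_{\mathcal D}\ge np/2$ with probability at least $1-\alpha/2$. In that case $m\ge n/(6L)$. Given $D_1,\dots,D_n$, the treated units are independent and identically distributed.

Let $V_k$ and $V_k^-$ be the sorted population ranks in the first and second halves. Let $\hat G^\circ$ be the numerator of $\hat G$ divided by $np$. Consider:

(a) $\sup_y|\hat G^\circ(y)-G(y)|$;

(b) $\sup_y\big|m^{-1}\sum_kb_k\big[\mathbb 1\{A_k\le y\}-C(F^-_\Delta(y)\mid V_k^-)\big]\big|$;

(c) $\sup_{u\in\mathbb R}\big|m^{-1}\sum_kb_kC(u|V_k)-J(u)\big|$;

(d) the supremum errors of the empirical cdfs of the $V_k$, of the $V_k^-$, and of $U^-,Y_{t-2},Y_{t-1},Y_t,Z^+,Z^-$ among the treated.

Lemma 1 bounds the mean of each quantity by $K\rho_n(b)$. For (b)–(d), the mean is conditional on treatment indicators with $n_{\mathcal D}\ge np/2$.

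For (a), apply the lemma to the three sums in the numerator. Use $E[Db^2]=pE_1[b^2]$ and

$$E[(1-D)b^2\omega^2]=pE_1[b^2\omega\lambda]\le pL\,E_1[b^2/(1-\pi)].$$

For (b), condition also on the first half and on the values of $V^-$ in the second half. The $b_k$ are then fixed, and the $A_k$ are independent with the displayed cdfs. For (c), the sum does not depend on the ordering, and $E_1[b(X)C(u|V)]=J(u)$. For (d), use constant weights.

Choose $K_1$ large. By Markov's inequality, all these quantities are at most $\varepsilon$ with probability at least $1-\alpha$. The rest of the proof takes place on this event.

**Step 2: the common distortion.** By (d), $|V_k-V_k^-|\le2\varepsilon$. So R.1(ii) gives

$$C(u-2L\varepsilon\mid V_k)\le C(u\mid V_k^-)\le C(u+2L\varepsilon\mid V_k).$$

Letting the arguments tend to infinity in (a) and (c) shows that $(np)^{-1}\sum_{\mathcal D}b(X_i)$ and $m^{-1}\sum_k b_k$ are within $\varepsilon\le1/2$ of one. The bias in Theorem 1 is at most $\varepsilon$. After normalization, for all $z$ and $y$, with $u=F^-_\Delta(y)$,

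$$|\hat G(z)-J(F_\Delta(z))|\le6\varepsilon,$$

$$J(u-2L\varepsilon)-6\varepsilon\le\hat H(y)\le J(u+2L\varepsilon)+6\varepsilon.$$

**Step 3: inversion.** If $u+\eta<1$, the slope bound on $J$ gives

$$\hat G(Q_\Delta(u+\eta))\ge J(u+2L\varepsilon)+13\varepsilon-6\varepsilon>\hat H(y).$$

If $u-\eta>0$, then every $z\le Q_\Delta(u-\eta)$ satisfies

$$\hat G(z)\le J(u-2L\varepsilon)-13\varepsilon+6\varepsilon<\hat H(y).$$

The conventions for $Q_\Delta$ cover the remaining cases. Hence

$$Q_\Delta(U_i^--\eta)\le\hat\Delta_i\le Q_\Delta(U_i^-+\eta).$$

With (d), this gives $\sup_y|\hat F_\Delta-F_\Delta|\le\eta+\varepsilon$. The same argument, with $J$ replaced by the uniform cdf, applies to $\hat F_Y^{-1}\circ\hat F^-_Y$. Therefore $Z_i^-\le\hat Z_i\le Z_i^+$.

**Step 4: quantiles.** I claim that, given $D=1$,

$$\Pr(Z^+\le y)\ge F_0(y-2L\eta)-2L\eta,\qquad\Pr(Z^-\le y)\le F_0(y+2L\eta)+2L\eta.$$

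Under the first alternative in R.2, $|Z^\pm-Z|\le2L\eta$ outside an event of probability at most $2\eta$, which gives the claim.

Under the second alternative, view $\{Z\le y<Z^+\}$ and $\{Z^-\le y<Z\}$ as subsets of the unit square. By monotonicity, each meets every line of slope one in a set whose first coordinates differ by at most $\eta$. Each thus has area at most $2\eta$ and probability at most $2L\eta$, which again gives the claim.

Combining the claim with (d) gives, for $\tau\in\mathcal T$,

$$F_0^{-1}(\tau-2L\eta-\varepsilon)-2L\eta\le\hat F_0^{-1}(\tau)\le F_0^{-1}(\tau+2L\eta+\varepsilon)+2L\eta.$$

Also $F_1^{-1}(\tau-\varepsilon)\le\hat F_1^{-1}(\tau)\le F_1^{-1}(\tau+\varepsilon)$. By R.2, both quantile errors are at most $K\varepsilon$. □

### Proof of Theorem 3

When $\rho_n$ is below a small constant, the upper bound is Theorem 2 with $\alpha=1/4$ and a nearly optimal weight. Otherwise it holds by enlarging $K$.

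For the lower bound, let $\kappa=1/(2\sqrt L)\le1/20$. Let $\mathbb P_0$ be the law with $\gamma=0$ and $\lambda=1$.

If $r\equiv0$, take $g,h_1,\delta$ from Lemma 2, where now $h_2=0$. Use the single alternative $\gamma=\kappa g$, $\lambda=1$, and call its observed law $\bar{\mathbb P}$.

Otherwise, apply Lemma 2 with $S$ in place of $X$. Restricting weights to functions of $S$ can only increase (2), so $\delta\ge\min(\rho_n,1)/4$. Use the alternatives (6) with

$$\gamma_0=\kappa g,\qquad\gamma_1=2\kappa,\qquad\lambda_1=-h_2/2.$$

Then $|\gamma|\le3\kappa$ and $|\lambda-1|\le r/2$. The coefficient of $\psi$ in (7) is $\kappa(h_1+h_2)-\kappa h_2=\kappa h_1$.

In both cases, Lemma 3 places $\mathbb P_0$ and every alternative in $\mathcal P(\mathfrak D)$, the latter with $\theta=\kappa\delta$. In both cases, $\bar{\mathbb P}$ differs from the observed law under $\mathbb P_0$ only by the term $\kappa h_1\psi$ in the conditional law of the controls' change. Since $P_*(\cdot|x)$ is Lebesgue measure on $I$ and $1/\omega\le L(1-\pi)$,

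$$\chi^2(\bar{\mathbb P},\mathbb P_0)=\frac{p\kappa^2}2E_1\frac{h_1^2}\omega\le\frac{\kappa^2L}{2n}=\frac1{8n}.$$

The $n$-fold products are thus within $\frac12(e^{1/8}-1)^{1/2}<0.19$ in total variation. By Lemma 4 with $M$ large, the sample law under $\mathbb P_0$ is within $1/4$ of the mixture of the sample laws under the alternatives.

Under every alternative, $QTT(1/2)$ exceeds its value under $\mathbb P_0$ by at least $\theta/320$. Suppose an estimator had error below $\theta/640$ with probability at least $3/4$ under all these laws. Thresholding it would show that the total variation distance is at least $1/2$, a contradiction. Hence $R_n\ge\kappa\delta/640$.

The same argument applies to $F_\Delta(1/2)$, which moves by $\theta/4$. □

### Proof of Theorem 4

(i) On a stratum where $r=0$, the weight $b=\mathbb 1_{B_j}/\mu(B_j)$ has $\rho_n(b)\le L/\sqrt n$. Apply Theorem 2 at level $\alpha/N$ to each such stratum, noting that $N\le L$. With probability at least $1-\alpha$, more than half of the $N$ estimators are uniformly within $K/(\alpha\sqrt n)$ of the QTT. Their median is then within the same distance.

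(ii) Choose $B$ so that $B$ and $B^c$ are each a union of at most $q$ strata. Consider two families of the form (6):

$$(\gamma_0,\gamma_1,\lambda_1)=(0,\ 2\kappa\mathbb 1_B,\ \tfrac12\mathbb 1_B)\qquad\text{and}\qquad(\kappa,\ 2\kappa\mathbb 1_{B^c},\ -\tfrac12\mathbb 1_{B^c}).$$

By Lemma 3 both lie in $\mathcal P_q$, with $\theta=0$ and $\theta=\kappa$ respectively. For both, the coefficient of $\psi$ in (7) is $\kappa\mathbb 1_B$, so they have the same $\bar{\mathbb P}$. By Lemma 4 their mixtures are within $2n^2/M$ in total variation. For $M$ large, the testing argument above bounds the minimax error below by $\kappa/640$. □

### Proof of Proposition 1

The calculation in Theorem 1 gives $\sup_y|G-F_\Delta|\le E_1|b-1|+E_1[br]$. The bound on (a) and the normalization in the proof of Theorem 2 use only ID.B and W. So $\hat G$, with a nearly optimal weight, attains the upper bound.

For the lower bound, repeat the proof of Theorem 3 with the second version of Lemma 2. The resulting $g$ depends only on the covariates and has mean $\delta\ge\min(\rho_n^\circ,1)/4$. By the first part of Lemma 3, the alternatives satisfy ID.B and W, and they move $F_\Delta(1/2)$ by $\kappa\delta/4$. The total variation bound is unchanged. □

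### Proof of Theorem 5

For every weight, Jensen's inequality and the triangle inequality give

$$E_1|b-a|\le E|b(X)-b(X')|\le2E_1|b-a|.\tag{8}$$

Let $b_{\rm med}$ be a median of $b(X)$. Since $(X,X')$ is exchangeable,

$$
\begin{aligned}
E|b(X)-b(X')|&=2\int\Pr\big(b(X)>z\ge b(X')\big)\,dz\\
&\ge2\Phi\int\min\{\mu(b>z),\mu(b\le z)\}\,dz\\
&=2\Phi\,E_1|b-b_{\rm med}|\ \ge\ \Phi\,E_1|b-1|.
\end{aligned}
$$

As $\Phi\le1$, it follows that $\rho_n^\circ\le2\rho_n/\Phi$. This gives the upper bound.

For the lower bound, fix $B$ with $0<\mu(B)\le1/2$ and put $\Phi_B=\Pr(X'\notin B\mid X\in B)$. For $n\ge2$, take $r\equiv0$, with $\pi=1-n^{-2}$ on $B$ and $\pi=1/2$ elsewhere. The weight $b=\mathbb 1_{B^c}/\mu(B^c)$ has $E_1|b-a|=2\mu(B)\Phi_B/\mu(B^c)$. Hence

$$\rho_n\le4\mu(B)\Phi_B+2n^{-1/2}.$$

Any weight with $\rho_n^\circ(b)\le1$ has $E_1[b\mathbb 1_B]\le n^{-1/2}$. For such a weight,

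$$E_1|b-1|=2E_1(1-b)_+\ge2\mu(B)-2n^{-1/2}.$$

So $\min(\rho_n^\circ,1)\ge2\mu(B)-2n^{-1/2}$. Let $n\to\infty$, and then take the infimum of $\Phi_B$ over $B$. □

### Proof of Proposition 2

Write $\mu_k=\mu(\{k\})$. Almost surely $|X-X'|\le1$, and

$$\Pr(X=k,X'=k+1)=\frac{\mu_k\mu_{k+1}}{2(\mu_k+\mu_{k+1})}\asymp k^{-\beta-1}.$$

By (8),

$$\rho_n(b)\asymp\sum_kk^{-\beta-1}|b(k+1)-b(k)|+\Big(\frac1n\sum_kk^{\zeta-\beta-1}b(k)^2\Big)^{1/2}.$$

Let $\ell=\lceil n^{1/(\zeta+\beta+2)}\rceil$. The weight proportional to $\mathbb 1\{k\le\ell\}$ makes both terms $O(\ell^{-\beta-1})$.

Conversely, suppose $\rho_n(b)\le\epsilon\,\ell^{-\beta-1}$ for a small constant $\epsilon$. The Cauchy–Schwarz inequality gives

$$\sum_{k>\ell}\mu_kb(k)\lesssim\sqrt n\,\rho_n(b)\,\ell^{-(\zeta+\beta)/2}\lesssim\epsilon.$$

So $b(k)\ge1/2$ for some $k\le\ell$. The first term gives $\sum_{k<\ell}|b(k+1)-b(k)|\lesssim\epsilon$, so $b(k)\ge1/4$ for all $k\le\ell$. The second term is then at least a constant multiple of $\ell^{-\beta-1}$, with a constant that does not depend on $\epsilon$. This is a contradiction when $\epsilon$ is small.

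For $\rho_n^\circ$, let $\ell=\lceil n^{1/(\zeta+\beta)}\rceil$. Truncation at $\ell$ gives $\rho_n^\circ\lesssim\ell^{-\beta}$. For any weight, one of two cases holds. If $b(k)<1/2$ for at least half of the $k\in(\ell,2\ell]$, then $E_1|b-1|\gtrsim\ell^{-\beta}$. Otherwise the variance term is $\gtrsim(\ell^{\zeta-\beta}/n)^{1/2}\asymp\ell^{-\beta}$. □
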